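# Set-Valued KKL Observers for Analytic Systems Without Rank or Cardinality Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued KKL observer feeds the output of a non-observable system into a linear filter and decodes the filter state into a set of candidate states. Bernard and Maghenem proved that this set converges to the indistinguishable set of the true state when the KKL transformation has full rank and fibers of constant finite cardinality. We remove both assumptions for real-analytic systems evolving in a compact set, with noise-free output. For a state of dimension $n_x$, the filter has $2n_x+1$ generic and sufficiently fast poles. From any initialization, the estimate eventually contains all the indistinguishable states in the compact set. If the system is polynomial or satisfies a no-escape condition, all points of the estimate approach indistinguishable states exponentially, at a tunable rate. For other analytic systems, this holds after discarding the points whose past leaves the compact set. Under an additional boundary or invariance condition, we deduce Hausdorff convergence and extract an estimate converging to a single solution. The constants depend on the solution, and we show that uniform bounds exist exactly when the indistinguishable sets vary continuously. Finally, fast poles cannot be avoided in general, and there is a scalar $C^\infty$ system for which no linear filter with a measurable decoder converges.

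*Key words:* KKL observer, set-valued observer, indistinguishability, Łojasiewicz inequality.

## 1 Introduction

We study state estimation for
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^{n_x}$ and $y\in\mathbb R^{n_y}$. Unless stated otherwise, $f$ and $h$ are real-analytic on $\mathbb R^{n_x}$. A nonempty compact set $\mathcal X$ is given, and a *solution in $\mathcal X$* is a solution $x:\mathbb R_{\ge0}\to\mathcal X$. We assume neither observability nor detectability. Several solutions may thus share one output, and the best an observer can do is to find all of them.

### 1.1 Background on KKL observers

The Kazantzis–Kravaris/Luenberger (KKL) method [14, 15] runs a filter
$$\dot z=Az+By,\qquad z\in\mathbb R^{n_z},\tag{2}$$
with $A$ Hurwitz. It relies on a continuous map $T$, differentiable along $f$, such that
$$L_fT(x)=AT(x)+Bh(x)\qquad\forall x\in\mathcal X.\tag{3}$$
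Along any solution in $\mathcal X$, the error $\tilde z:=z-T(x)$ then satisfies
$$\tilde z(t)=e^{At}\tilde z(0).\tag{4}$$
When distinct states have distinct past outputs, $T$ is injective for generic filters of suitable dimension [3, 9], and the state is recovered by left inversion. Exponential rates are studied in [2]. Later developments, such as nonlinear filters [18] or certified learned transformations [5], also work with an injective $T$.

### 1.2 Context and motivation

Multivalued observers have been designed for particular normal forms [17] and for electrical machines [7]. For general systems, Alleaume and Bernard [1] showed that, under a backward-invariance condition and with $n_z=(2n_x+1)n_y$, the fibers
$$T^-(z):=\{x\in\mathcal X:T(x)=z\}$$
are generically the indistinguishable sets. They obtained an asymptotic inclusion of the estimate in the indistinguishable sets of the limit points of the solution.

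The closest work, and the strongest convergence result we know of, is by Bernard and Maghenem [6]. They prove Hausdorff convergence under two assumptions:

- **(C)** all nonempty fibers $T^-(z)$ have the same finite cardinality;
- **(R)** $T$ is $C^1$ and its Jacobian has rank $n_x$ on $\mathcal X$.

They leave the relaxation of their assumptions to future work. Conditions (C) and (R) exclude common situations, such as symmetries with fixed points, isolated ambiguities, and parameters that become unidentifiable at rest.

### 1.3 Contribution

1. For every analytic system, we construct a transformation with $n_z=2n_x+1$, generic fast poles, and an additional property: the computable distance from $z(t)$ to $T(\mathcal X)$ eventually bounds the unknown error $|\tilde z(t)|$ up to a fixed factor. This yields an estimate that eventually contains all indistinguishable states in $\mathcal X$.

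2. We prove that all points of this estimate approach indistinguishable states exponentially, at a tunable rate, if the system is polynomial or satisfies a no-escape condition. For other analytic systems, the same holds for the points whose past stays in $\mathcal X$ (Theorem 2). The indistinguishable sets may be infinite, change dimension, and vary discontinuously.

3. Under an additional boundary or invariance condition on $\mathcal X$, we obtain Hausdorff convergence (Corollary 1) and a selection rule converging to one solution (Theorem 3).

4. Without analyticity, we show that a uniform bound exists if and only if the indistinguishable sets vary continuously. This recovers the bound of [6, Theorem 3] for our decoder. We also remove the topological assumptions from [6, Theorem 4].

5. We show that neither analyticity nor the speed of the poles can be dropped from Theorem 2.

Items 1–3 concern noise-free outputs, and their constants depend on the solution.

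Several tools are borrowed. Ascending chain arguments for analytic observers go back at least to [13]. The high-gain expansion of $T$ is used in [3] and [6, Proposition 3], and our genericity count follows [19]. Estimating a set by the near-minimizers of a cost is classical in statistics [10]. The new ingredients are the bound of the filter error by the residual (Lemma 2) and a Łojasiewicz inequality along solutions (Lemma 3).

Section 2 gathers preliminaries and Section 3 states the problem. Section 4 constructs the transformation, Section 5 proves convergence, and Section 6 discusses the assumptions.

**Notations.** The closed unit ball is $\mathbb B$ and the local flow of $f$ is $\Phi_t$. We write $\delta(S,S'):=\sup_{s\in S}d(s,S')$, with $\delta(\emptyset,S')=0$. The Hausdorff distance is $d_{\mathcal H}(S,S'):=\max\{\delta(S,S'),\delta(S',S)\}$. The map $\pi_j$ deletes the $j$-th coordinate of a vector. For $t\ge0$, we define the compact set
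$$\mathcal X_t:=\{p\in\mathcal X:\ \Phi_{-s}(p)\in\mathcal X\ \ \forall s\in[0,t]\}.$$
A set is *invariant* if it is forward and backward invariant. *Definable* means globally subanalytic; the facts we need are recalled in the Appendix.

## 2 Preliminaries

### 2.1 Indistinguishability

We use the terminology of [6].

**Definition 1.** Two points are *backward indistinguishable*, written $x_a\sim x_b$, if their maximal backward solutions have equal outputs wherever both are defined. We set $\mathcal I(x):=\{p\in\mathbb R^{n_x}:p\sim x\}$ and $\mathcal I_{\mathcal O}(x):=\mathcal I(x)\cap\mathcal O$. A map $T$ *characterizes indistinguishability* if $T^-(T(x))=\mathcal I_{\mathcal X}(x)$ for all $x\in\mathcal X$.

For an analytic system, outputs are analytic in time. Hence $x_a\sim x_b$ if and only if $L_f^jh(x_a)=L_f^jh(x_b)$ for all $j\ge0$. In particular, $\mathcal I(x)$ is closed, and the flow preserves $\sim$ in both time directions.

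### 2.2 Reduction to finitely many output derivatives

For $m\ge1$, let
$$H_m:=(h,L_fh,\dots,L_f^{m-1}h).\tag{5}$$

**Lemma 1.** *Let $\mathcal K$ be compact. For every sufficiently large $N$, there exists $C$ such that, for all $x_a,x_b\in\mathcal K$,*
$$|L_f^Nh(x_a)-L_f^Nh(x_b)|\le C\,|H_N(x_a)-H_N(x_b)|,\tag{6}$$
*and $x_a\sim x_b$ if and only if $H_N(x_a)=H_N(x_b)$. If $f$ and $h$ are polynomial, the threshold on $N$ does not depend on $\mathcal K$.*

**Proof.** Let $g_j(x_a,x_b):=L_f^jh(x_a)-L_f^jh(x_b)$. The ring of analytic germs at a point of $\mathcal K^2$ is Noetherian. So, for some $N_0$ and on some neighborhood of that point, $g_{N_0}=\sum_{j<N_0}M_jg_j$ with analytic matrices $M_j$. Differentiating along $(f,f)$ shows by induction that every $g_i$ is such a combination, on the same neighborhood.

Cover $\mathcal K^2$ by finitely many smaller compact neighborhoods, and take $N$ at least as large as the corresponding integers $N_0$. Then (6) holds, and all the $g_i$ vanish wherever $g_0,\dots,g_{N-1}$ do. In the polynomial case, the same argument applies globally in the ring of polynomials. ∎

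## 3 Problem Statement

The result we wish to improve is the following.

**Theorem 1** ([6, Theorems 2 and 3]). *Let $f$ be locally Lipschitz and $h$ continuous. Under (C) and (R), $T^-$ is Lipschitz for $d_{\mathcal H}$ and has a Lipschitz extension $D$ to $\mathbb R^{n_z}$. If $T$ also satisfies (3) and characterizes indistinguishability, there exist $c,\lambda>0$ such that, for every solution in $\mathcal X$ and every solution of (2),*
$$d_{\mathcal H}\big(D(z(t)),\mathcal I_{\mathcal X}(x(t))\big)\le c\,e^{-\lambda t}|\tilde z(0)|\qquad\forall t\ge0.\tag{7}$$

Without (C) and (R), a continuous decoder cannot succeed in general.

**Example 1.** Consider a damped oscillator with unknown stiffness,
$$\dot x_1=x_2,\qquad\dot x_2=-x_3x_1-x_2,\qquad\dot x_3=0,\qquad y=x_1,$$
on the forward-invariant set $\mathcal X=\{1\le x_3\le2,\ x_3x_1^2+x_2^2\le1\}$. Since $\ddot y+\dot y=-x_3y$, we have $\mathcal I(x)=\{x\}$ if $(x_1,x_2)\ne0$. Otherwise, $\mathcal I(x)$ is the $x_3$-axis.

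Every solution in $\mathcal X$ has $y(t)\to0$, so $z(t)\to0$ for any Hurwitz filter. A continuous decoder $D$ therefore returns the same limit $D(0)$ for all solutions, and cannot recover $x_3$.

We use instead the set of near-minimizers of the least-squares cost. Given $\kappa\ge1$, let
$$T^{\rm inv}(z):=\big\{p\in\mathcal X:\ |T(p)-z|\le\kappa\,d(z,T(\mathcal X))\big\}.\tag{8}$$
This map is time-invariant, has nonempty compact values, and coincides with $T^-$ on $T(\mathcal X)$. By the triangle inequality,
$$|T(p)-T(x)|\le(\kappa+1)\,|z-T(x)|\qquad\forall p\in T^{\rm inv}(z),\ \forall x\in\mathcal X.\tag{9}$$
Three questions arise.

1. Does $T^{\rm inv}(z(t))$ eventually contain $\mathcal I_{\mathcal X}(x(t))$?
2. Are all its points asymptotically close to $\mathcal I(x(t))$?
3. Can one extract from it a solution generating $y$?

The following assumption is not needed for the first question. It serves to answer the second without discarding any point of (8).

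**Assumption 1.** At least one of the following holds.

- **(a)** The maps $f$ and $h$ are polynomial.
- **(b)** (No escape.) There exist $m\ge1$, $\eta>0$ and a compact set $\mathcal Y\supset\mathcal X$ containing every solution $\phi:[-\tau,0]\to\mathbb R^{n_x}$, $\tau\ge0$, such that $\phi(0)\in\mathcal X$ and $d(H_m(\phi(s)),H_m(\mathcal X))<\eta$ for all $s\in[-\tau,0]$.

**Remark 1.** Condition (b) holds in each of the following cases.

- The set $\mathcal X$ lies in a bounded backward-invariant set. This is the hypothesis under which $T$ is obtained in [1, 6].
- Some $H_m$ is proper.
- There is a neighborhood $\mathcal U$ of $\mathcal X$ with $\mathcal I_{\mathcal U}(x)=\mathcal I_{\mathcal X}(x)$ for all $x\in\mathcal X$.

In the last case, take a compact neighborhood $\mathcal Y\subset\mathcal U$ of $\mathcal X$, and let $m$ be given by Lemma 1 for $\mathcal Y$. The compact sets $H_m(\partial\mathcal Y)$ and $H_m(\mathcal X)$ are disjoint, and their distance is a suitable $\eta$.

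## 4 A Transformation Whose Image Reveals the Filter Error

Let $\mathcal Y$ be as in Assumption 1(b) if it holds, and let $\mathcal Y:=\mathcal X$ otherwise. Fix a closed ball $\mathcal K\supset\mathcal Y+\mathbb B$ and an integer $N$ given by Lemma 1. We take $N\ge m$ under Assumption 1(b), and $N$ valid for all compact sets under Assumption 1(a). We write $H:=H_N$ and split vectors of $\mathbb R^{Nn_y}$ into blocks $\xi=(\xi_0,\dots,\xi_{N-1})$.

By (6), $L_f^Nh=\varphi\circ H$ on $\mathcal K$, with $\varphi$ Lipschitz on $H(\mathcal K)$. Extend $\varphi$ to a globally Lipschitz map, and let $\Xi_s$ be the flow of
$$F(\xi):=(\xi_1,\dots,\xi_{N-1},\varphi(\xi)).$$
Let $\ell>0$ be a Lipschitz constant of both $F$ and $f|_{\mathcal K}$. The map $H$ sends solutions of (1) lying in $\mathcal K$ to solutions of $\dot\xi=F(\xi)$. Hence two solutions that lie in $\mathcal K$ between times $s$ and $t$ satisfy
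$$|H(x_a(s))-H(x_b(s))|\le e^{\ell|t-s|}\,|H(x_a(t))-H(x_b(t))|.\tag{10}$$

Let $n_z:=2n_x+1$. Take $\mu\in\mathbb R_{>0}^{n_z}$ and $B\in\mathbb R^{n_z\times n_y}$ with rows $b_i^\top$, and set $\underline\mu:=\min_i\mu_i$. For $k\ge\max\{1,2\ell/\underline\mu\}$, define
$$A:=-k\operatorname{diag}(\mu),\qquad T_i(x):=\int_{-\infty}^0e^{k\mu_is}\,b_i^\top\big[\Xi_s(H(x))\big]_0\,ds.\tag{11}$$
The map $T$ is a Lipschitz function of $H(x)$. For $x\in\mathcal X$ and small $|t|$,
$$T_i(\Phi_t(x))=e^{-k\mu_it}\int_{-\infty}^te^{k\mu_is}\,b_i^\top\big[\Xi_s(H(x))\big]_0\,ds,$$
so (3) holds. If the backward solution from $x$ stays in $\mathcal K$, then (11) is the usual formula $T(x)=\int_{-\infty}^0e^{-As}Bh(\Phi_s(x))\,ds$.

The second inequality below says that short chords of $T(\mathcal X)$ are never nearly parallel to an eigenvector of $A$.

**Proposition 1.** *For almost every $(\mu,B)$, there exist $k_0,\beta>0$ with the following property. For each $k\ge k_0$, there exist $c_k,r_k>0$ such that, for all $x_a,x_b\in\mathcal X$, the chord $\zeta:=T(x_a)-T(x_b)$ satisfies*
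$$|H(x_a)-H(x_b)|\le c_k|\zeta|,\tag{12}$$
$$|\zeta|\le r_k\ \Longrightarrow\ |\pi_j\zeta|\ge\beta|\zeta|\quad\forall j\in\{1,\dots,n_z\}.\tag{13}$$
*In particular, $T$ characterizes indistinguishability.*

**Proof.** *Step 1: expansion.* Define linear maps $D_k$ and $G$ by
$$D_kv:=(v_0,k^{-1}v_1,\dots,k^{1-N}v_{N-1}),\qquad(Gw)_i:=g(\mu_i,b_i,w):=b_i^\top\sum_{l=0}^{N-1}(-1)^l\mu_i^{-l-1}w_l.$$
Integrating by parts $N$ times gives
$$kT_i(x)=(GD_kH(x))_i+k(-k\mu_i)^{-N}\int_{-\infty}^0e^{k\mu_is}\,b_i^\top\varphi(\Xi_s(H(x)))\,ds.$$
The last integral is Lipschitz in $H(x)$, with constant $|b_i|\ell/(k\mu_i-\ell)$. Set $v:=H(x_a)-H(x_b)$. Since $|v|\le k^{N-1}|D_kv|$, there is $C$ independent of $k$ such that
$$|k\zeta-GD_kv|\le\frac Ck\,|D_kv|.\tag{14}$$

*Step 2: limit directions.* For a definable set $Z$ of pairs $(r,w)$ with $r>0$ and $|w|=1$, let $\lim Z:=\{w:(0,w)\in\operatorname{cl}Z\}$. This set is compact and definable. By Lemma A.1(b), it is empty or has dimension less than $\dim Z$.

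The set $\Delta:=\{H(x_a)-H(x_b):x_a,x_b\in\mathcal K\}\setminus\{0\}$ is definable, of dimension at most $2n_x$. Define
$$\begin{aligned}S&:=\{v/|v|:v\in\Delta\},&W&:=\lim\{(1/k,\,D_kv/|D_kv|):k\ge1,\ v\in S\},\\ S_0&:=\lim\{(|v|,\,v/|v|):v\in\Delta\},&W_0&:=\lim\{(1/k,\,D_kv/|D_kv|):k\ge1,\ v\in S_0\}.\end{aligned}$$
Then $S$ and $W$ have dimension at most $2n_x$, while $S_0$ and $W_0$ have dimension at most $2n_x-1$. None of these sets depends on $(\mu,B)$.

*Step 3: genericity.* Let $W'$ be a definable set of unit vectors with $\dim W'<q$. For fixed $w\ne0$, the zeros of $g(\cdot,\cdot,w)$ form a subset of $\mathbb R_{>0}\times\mathbb R^{n_y}$ of dimension at most $n_y$. By Lemma A.1(a), the set
$$\{(w,\mu_1,b_1,\dots,\mu_q,b_q):\ w\in W',\ g(\mu_i,b_i,w)=0\ \ \forall i\le q\}$$
has dimension less than $q(n_y+1)$. Its projection on the variables $(\mu_i,b_i)_{i\le q}$ thus has measure zero.

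Apply this to $W$ with $q=2n_x+1$, and to $W_0$ with each choice of $q=2n_x$ indices. By compactness, for almost every $(\mu,B)$ there is $\alpha>0$ such that
$$|Gw|\ge4\alpha\quad\forall w\in W,\qquad|\pi_jGw|\ge4\alpha\quad\forall w\in W_0,\ \forall j.$$

*Step 4: conclusion.* By the definitions of $W$ and $W_0$ and compactness of the unit sphere, there is $k_0\ge\max\{1,2\ell/\underline\mu,C/\alpha\}$ such that, for $k\ge k_0$,
$$|GD_kv|\ge3\alpha|D_kv|\quad\forall v\in\Delta,\qquad|\pi_jGD_kv|\ge3\alpha|D_kv|\quad\forall v\in S_0,\ \forall j.$$
Fix such a $k$. The first inequality and (14) give
$$2\alpha|D_kv|\le k|\zeta|\le(|G|+\alpha)|D_kv|,$$
which proves (12).

By the definition of $S_0$, the second inequality implies $|\pi_jGD_kv|\ge2\alpha|D_kv|$ for all sufficiently small $v\in\Delta$. For those $v$, (14) gives $k|\pi_j\zeta|\ge\alpha|D_kv|$. By (12), $v$ is small when $\zeta$ is, so (13) holds with $\beta:=\alpha/(|G|+\alpha)$.

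Finally, $\zeta=0$ if and only if $v=0$, which is equivalent to $x_a\sim x_b$ by Lemma 1. ∎

The filter error aligns with an eigenvector of $A$. By (13), it cannot be mistaken for a chord of $T(\mathcal X)$, and must therefore appear in the residual.

**Lemma 2.** *In the setting of Proposition 1, suppose that the $\mu_i$ are distinct, and let $\kappa^\star:=2(1+1/\beta)$. For every solution $x$ in $\mathcal X$ and every solution $z$ of (2), there exists $t_0$ such that*
$$|\tilde z(t)|\le\kappa^\star\,d(z(t),T(\mathcal X))\qquad\forall t\ge t_0.$$

**Proof.** The claim is trivial if $\tilde z(0)=0$. Otherwise, among the indices with $\tilde z_j(0)\ne0$, let $j$ be the one with the smallest $\mu_j$. By (4), there is $t_0$ such that
$$|\tilde z(t)|\le r_k/2,\qquad|\pi_j\tilde z(t)|\le\tfrac\beta2|\tilde z(t)|\qquad\forall t\ge t_0.$$
Fix $t\ge t_0$ and let $\rho:=d(z(t),T(\mathcal X))\le|\tilde z(t)|$. Choose $p\in\mathcal X$ with $|z(t)-T(p)|=\rho$, and set $\zeta:=T(p)-T(x(t))$. Then $|\zeta-\tilde z(t)|=\rho$, so $|\zeta|\le r_k$. By (13),
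$$\beta|\zeta|\le|\pi_j\zeta|\le\tfrac\beta2|\tilde z(t)|+\rho.$$
Therefore $|\tilde z(t)|\le|\zeta|+\rho\le\frac12|\tilde z(t)|+(1+1/\beta)\rho$. ∎

## 5 Convergence of the KKL Observer

### 5.1 A Łojasiewicz inequality along solutions

Example 1 shows that $|H(p)-H(x(t))|$ can tend to zero while $p$ stays far from $\mathcal I(x(t))$. The next lemma shows that this degeneracy builds up at most exponentially, at a rate that does not depend on the filter.

**Lemma 3.** *There exist $\theta\in(0,1]$ and $a>0$ such that every solution $x$ in $\mathcal X$ admits a constant $c$ with*
$$d\big(p,\mathcal I(x(t))\big)\le c\,e^{at}\,|H(p)-H(x(t))|^\theta\tag{15}$$
*for all $t\ge0$ and $p\in\mathcal X_t$. If $\mathcal X$ is subanalytic and forward invariant, this remains true with $\mathcal I_{\mathcal X_t}$ in place of $\mathcal I$. Under Assumption 1, (15) holds for all $p\in\mathcal X$.*

**Proof.** Since $H$ is bounded on $\mathcal X$, we may always decrease $\theta$ and increase $a$. The cases can thus be treated separately. Write $\epsilon:=|H(p)-H(x(t))|$.

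*Step 1: a static inequality.* Let $\mathcal C\subset\mathcal K$ be compact and subanalytic. For $u\in\mathcal C$ and $r\in(0,1]$, consider
$$\max\{d(v,\mathcal I_{\mathcal C}(u)):\ v\in\mathcal C,\ |H(v)-H(u)|\le r\}.$$
This function of $(u,r)$ is definable by Lemma 1. By compactness, it tends to zero with $r$ for each fixed $u$. Lemma A.2 gives $\theta\in(0,1]$, independent of $u$, and finite constants $c(u)>0$ such that
$$d(v,\mathcal I_{\mathcal C}(u))\le c(u)\,|H(v)-H(u)|^\theta\qquad\forall u,v\in\mathcal C.\tag{16}$$
The function $c(u)$ may be unbounded, so we will only use (16) at $u=x(0)$.

*Step 2: points whose past lies in $\mathcal Y$.* Suppose that $p\in\mathcal X$ equals $\phi(t)$ for a solution $\phi:[0,t]\to\mathcal Y$. This covers every $p\in\mathcal X_t$. By (10), and (16) with $\mathcal C=\mathcal K$, there is $q\sim x(0)$ with
$$|q-\phi(0)|\le c(x(0))\,e^{\theta\ell t}\epsilon^\theta.$$
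Let $R:=c(x(0))\,e^{2\ell t}\epsilon^\theta$. If $R<1$, Grönwall's lemma shows that the solution from $q$ stays within distance $R$ of $\phi$ on $[0,t]$, and in particular cannot leave $\mathcal K$. Since $\Phi_t(q)\sim x(t)$, we get $d(p,\mathcal I(x(t)))\le R$. If $R\ge1$, then $|p-x(t)|\le R\operatorname{diam}\mathcal X$. This proves (15) with $a=2\ell$.

If $\mathcal X$ is subanalytic and forward invariant, take $\mathcal C=\mathcal X$ instead. Then $q\in\mathcal X$, so $\Phi_t(q)$ belongs to $\mathcal I_{\mathcal X_t}(x(t))$, as does $x(t)$.

*Step 3: Assumption 1(b).* Let $p\in\mathcal X$. If $e^{\ell t}\epsilon\ge\eta$, then (15) holds with $c=\eta^{-\theta}\operatorname{diam}\mathcal X$. Otherwise, follow backward the solution $\phi$ with $\phi(t)=p$. As long as $s\ge0$ and $\phi$ has not left $\mathcal K$, (10) gives $|H(\phi(s))-H(x(s))|<\eta$, and hence $\phi(s)\in\mathcal Y$. So $\phi$ cannot reach $\partial\mathcal K$ on $[0,t]$, and Step 2 applies.

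*Step 4: Assumption 1(a).* Backward solutions may now escape, and we replace them by an algebraic argument. Here $\mathcal I(u)=H^{-1}(H(u))$ for all $u\in\mathbb R^{n_x}$, and (10) holds on every ball with a suitable constant.

Repeat Step 1 with parameters $(u,R)$, $R\ge|u|$, for the function
$$\max\{d(v,\mathcal I(u)):|v|\le R,\ |H(v)-H(u)|\le r\}.$$
We obtain a rational $\theta\in(0,1]$ such that the semialgebraic function
$$Q(u,v):=\frac{d(v,\mathcal I(u))}{|H(v)-H(u)|^\theta}\qquad(Q(u,v):=0\text{ if }v\sim u)$$
satisfies $Q_R(u):=\sup_{|v|\le R}Q(u,v)<\infty$ for all $u$ and $R$.

Call a vector $\psi$ of polynomials *stable* if $L_f\psi=\Lambda\psi$ for some polynomial matrix $\Lambda$. Its zero set is then preserved by the local flow in both time directions. Moreover, $|\psi(x(t))|\ge e^{-\sigma t}|\psi(x(0))|$ along solutions in $\mathcal X$, with $\sigma:=\max_{\mathcal X}|\Lambda|$.

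*Claim. Let $V\ne\emptyset$ be the zero set of a stable vector. There exist a stable vector $\psi$, whose zero set $V'\subset V$ satisfies $\dim V'<\dim V$, and constants $C,\nu\ge0$ such that*
$$Q(u,v)\le C\min\{1,|\psi(u)|\}^{-\nu}\qquad\forall u\in(V\setminus V')\cap\mathcal K,\ \forall v\in\mathcal K.\tag{17}$$

To prove the claim, let $\Sigma$ be the set of points at which the restriction of $Q$ to $V\times\mathbb R^{n_x}$ is not locally bounded. Let $\Pi$ be its projection on $V$. Both sets are semialgebraic.

If $Q_R|_V$ is continuous at $u$, then $(u,v)\notin\Sigma$ for $|v|<R$. Letting $R$ range over the positive integers, Lemma A.1(d) covers $\Pi$ by countably many definable sets of dimension less than $\dim V$. By Lemma A.1(c), $\dim\Pi<\dim V$.

We next show that the local flow of $(f,f)$ preserves $\Sigma$. Since $d(v,\mathcal I(u))\le|v-u|$, all points of $\Sigma$ satisfy $u\sim v$. Consider a pair $(u,v)\notin\Sigma$ with $u\in V$ and $u\sim v$, and a time $s$ of either sign such that $\Phi_s$ is defined at $u$ and $v$.

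For $(u',v')\in V\times\mathbb R^{n_x}$ near $(u,v)$, a point $q\in\mathcal I(u')$ nearest to $v'$ satisfies $|q-v'|\le C_1|H(v')-H(u')|^\theta$. Thus $q$ is near $v$, where $\Phi_s$ is defined and Lipschitz. Using $\Phi_s(q)\sim\Phi_s(u')$ and then (10),
$$d\big(\Phi_s(v'),\mathcal I(\Phi_s(u'))\big)\le C_2|H(v')-H(u')|^\theta\le C_3|H(\Phi_s(v'))-H(\Phi_s(u'))|^\theta.$$
As $\Phi_s$ maps neighborhoods of $u$ in $V$ to neighborhoods of $\Phi_s(u)$ in $V$, we get $(\Phi_s(u),\Phi_s(v))\notin\Sigma$. Reversing time shows that $\Sigma$ is preserved.

Consequently, through each point of $\Pi$ passes an arc of a solution contained in $\Pi$. The ideal of polynomials vanishing on $\Pi$ is therefore closed under $L_f$, and any finite vector $\psi$ of its generators is stable. Its zero set $V'\subset V$ is the Zariski closure of $\Pi$, so $\dim V'<\dim V$ by Lemma A.1(e).

For $r\in(0,1]$, the compact set $\{(u,v)\in(V\cap\mathcal K)\times\mathcal K:|\psi(u)|\ge r\}$ does not meet $\Sigma$. The supremum of $Q$ on it, taken to be zero if the set is empty, is thus finite. It is a nonincreasing definable function of $r$, so Lemma A.2 bounds it by $Cr^{-\nu}$. This proves the claim.

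Starting from $V_0=\mathbb R^{n_x}$, the claim produces a finite chain $V_0\supset V_1\supset\dots\supset V_J=\emptyset$. A solution in $\mathcal X$ starts in some $V_i\setminus V_{i+1}$ and remains there. With the constants $\nu_i,\sigma_i$ of that step, (17) gives $Q(x(t),p)\le c\,e^{\nu_i\sigma_it}$ for all $p\in\mathcal X$. Hence (15) holds for any $a\ge\max_i\nu_i\sigma_i$. ∎

### 5.2 Set-valued convergence

We can now state the main result.

**Theorem 2.** *Let $f,h$ be analytic, $\mathcal X$ compact and $n_z=2n_x+1$. Let $\theta,a$ be given by Lemma 3. For almost every $(\mu,B)$, there exist $k^\star,\kappa^\star$ such that, for all $k\ge k^\star$ and $\kappa\ge\kappa^\star$,*
$$\gamma:=\theta k\underline\mu-a>0,$$
*and the observer defined by (2), (8) and (11) has the following property. Every solution $x$ in $\mathcal X$ admits a constant $c$ such that, for every solution $z$ of (2) with $y=h(x)$, and with*
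$$\varepsilon(t):=c\,e^{-\gamma t}\,|z(0)-T(x(0))|^\theta,$$
*the following hold.*

1. *For all sufficiently large $t$, $\ \mathcal I_{\mathcal X}(x(t))\subset T^{\rm inv}(z(t))$.*
2. *For all $t\ge0$, $\ \delta\big(T^{\rm inv}(z(t))\cap\mathcal X_t,\ \mathcal I(x(t))\big)\le\varepsilon(t)$.*
3. *Under Assumption 1, for all $t\ge0$, $\ \delta\big(T^{\rm inv}(z(t)),\ \mathcal I(x(t))\big)\le\varepsilon(t)$.*

**Proof.** Almost every $(\mu,B)$ satisfies Proposition 1 and has distinct $\mu_i$. Take $k^\star\ge k_0$ with $\theta k^\star\underline\mu>a$, and take $\kappa^\star$ from Lemma 2.

If $p\in\mathcal I_{\mathcal X}(x(t))$, then $T(p)=T(x(t))$, so $|T(p)-z(t)|=|\tilde z(t)|$. Item 1 follows from Lemma 2.

If $p\in T^{\rm inv}(z(t))$, then (12), (9) and (4) give
$$|H(p)-H(x(t))|\le c_k(\kappa+1)\,e^{-k\underline\mu t}\,|\tilde z(0)|.$$
Inserting this in (15) proves items 2 and 3. ∎

Item 1 involves $\mathcal I_{\mathcal X}$ and item 3 involves $\mathcal I$. The difference is a boundary effect, since $\mathcal I_{\mathcal X}(x(t))$ may jump when an indistinguishable solution crosses $\partial\mathcal X$. The next result gives two settings in which this effect disappears. The condition on $\mathcal U$ is taken from [6, Proposition 1]. Let
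$$\mathcal S(t):=\{\tilde x(t):\ \tilde x\text{ is a solution in }\mathcal X\text{ generating }y\}.$$

**Corollary 1.** *In the setting of Theorem 2, consider either of the following cases.*

- *(a) Assumption 1 holds, and some neighborhood $\mathcal U$ of $\mathcal X$ satisfies $\mathcal I_{\mathcal U}(x(t))=\mathcal I_{\mathcal X}(x(t))$ for all $t\ge0$. Set $\hat{\mathcal S}(t):=T^{\rm inv}(z(t))$.*
- *(b) The set $\mathcal X$ is subanalytic and forward invariant. Set $\hat{\mathcal S}(t):=T^{\rm inv}(z(t))\cap\mathcal X_t$.*

*Then, for all sufficiently large $t$,*
$$\mathcal S(t)\subset\hat{\mathcal S}(t),\qquad d_{\mathcal H}\big(\hat{\mathcal S}(t),\mathcal S(t)\big)\le\varepsilon(t).$$
*In case (a), and in case (b) with $\mathcal X$ invariant, this reads*
$$d_{\mathcal H}\big(T^{\rm inv}(z(t)),\mathcal I_{\mathcal X}(x(t))\big)\le\varepsilon(t).$$

**Proof.** In case (a), a solution passing through $\mathcal I_{\mathcal X}(x(t))$ at time $t$ cannot enter $\mathcal U\setminus\mathcal X$ at any nonnegative time. It is therefore a solution in $\mathcal X$, and $\mathcal S(t)=\mathcal I_{\mathcal X}(x(t))$. For large $t$, any point of $\mathcal I(x(t))$ within $\varepsilon(t)$ of $\mathcal X$ lies in $\mathcal U$, hence in $\mathcal X$. Items 1 and 3 of Theorem 2 give the result.

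In case (b), $\mathcal S(t)=\mathcal I_{\mathcal X_t}(x(t))$, and the inclusion follows from item 1. The bound follows as in item 2, from the version of (15) with $\mathcal I_{\mathcal X_t}$. If $\mathcal X$ is invariant, then $\mathcal X_t=\mathcal X$. ∎

**Example 2.** The system of Example 1 is polynomial, so items 1 and 3 apply. If $y\not\equiv0$, the set $T^{\rm inv}(z(t))$ shrinks exponentially to $x(t)$. The stiffness is thus recovered although the excitation vanishes. If $y\equiv0$, the same observer converges exponentially to the segment $\{(0,0)\}\times[1,2]$.

### 5.3 Convergence of a selection to a solution

An arbitrary continuous selection need not converge. In Example 2 with $y\equiv0$, it can oscillate forever along the segment. We therefore select by prediction and projection. The proof is a standard shadowing argument; see for instance [4].

Let $\bar f$ be a globally $L$-Lipschitz vector field equal to $f$ on $\mathcal X$, with flow $\bar\Phi$. Call $\hat x$ a *tracking selection* if, for all sufficiently large integers $j$:

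- $\hat x(j)$ is a point of $\hat{\mathcal S}(j)$ nearest to $\bar\Phi_1(\hat x(j-1))$;
- $\hat x(t)=\bar\Phi_{t-j}(\hat x(j))$ for $t\in[j,j+1)$.

**Theorem 3.** *In either case of Corollary 1, take $k$ large enough that $\gamma>L$. For every tracking selection $\hat x$, there exists a solution $\tilde x$ in $\mathcal X$ generating $y$ such that*
$$|\hat x(t)-\tilde x(t)|=O(e^{-\gamma t})\qquad\text{as }t\to\infty.$$
*Conversely, every solution in $\mathcal X$ generating $y$ is a tracking selection.*

**Proof.** The converse follows from $\mathcal S(j)\subset\hat{\mathcal S}(j)$.

For the direct statement, take $j$ large and $q\in\mathcal S(j)$ within $\varepsilon(j)$ of $\hat x(j)$. Since $\bar\Phi_1(q)\in\mathcal S(j+1)\subset\hat{\mathcal S}(j+1)$, the nearest-point rule gives
$$|\hat x(j+1)-\bar\Phi_1(\hat x(j))|\le e^L\varepsilon(j).$$
Let $\phi_j(t):=\bar\Phi_{t-j}(\hat x(j))$. Then
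$$|\phi_{j+1}(t)-\phi_j(t)|\le e^{L(j+2-t)}\varepsilon(j)\qquad\forall t\le j+1.$$
As $\gamma>L$, these bounds are summable in $j$. Thus $\phi_j$ converges pointwise to a solution $\tilde x$ of $\dot x=\bar f(x)$. For $t\in[j,j+1)$,
$$|\hat x(t)-\tilde x(t)|\le\sum_{i\ge j}e^{L(i+2-t)}\varepsilon(i)=O(e^{-\gamma t}).$$
Finally, $d(\phi_j(0),\mathcal S(0))\le e^{Lj}\varepsilon(j)\to0$, and $\mathcal S(0)=\mathcal I_{\mathcal X}(x(0))$ is closed. So $\tilde x(0)\in\mathcal S(0)$, and $\tilde x$ is a solution of (1) in $\mathcal X$ generating $y$. ∎

**Example 3.** Take the Lorenz system with output $y=x_3$, and let $\mathcal X$ be one of its classical forward-invariant ellipsoids. The symmetry $(x_1,x_2,x_3)\mapsto(-x_1,-x_2,x_3)$ preserves $\mathcal X$, the dynamics and the output. Any $C^1$ map characterizing indistinguishability therefore violates (R) on the $x_3$-axis. Corollary 1(b) and Theorem 3 apply, with no need to determine the indistinguishable sets.

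## 6 Discussion on Assumptions

In Propositions 2 and 3, $f$ is only locally Lipschitz, $h$ is continuous, $T$ is any continuous solution of (3) with $A$ Hurwitz, and $\kappa\ge1$ is arbitrary.

### 6.1 When the bound can be made uniform

Unlike in (7), the constant in Theorem 2 depends on the solution. We now determine when such a dependence can be avoided. A *modulus* is a nondecreasing function $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanishes and is continuous at zero.

**Proposition 2.** *Suppose that $T$ characterizes indistinguishability. The following are equivalent.*

1. *The map $\mathcal I_{\mathcal X}$ is Hausdorff continuous on $\mathcal X$.*
2. *There exist a set-valued map $D$ and a modulus $\omega$ such that*
$$d_{\mathcal H}(D(z),\mathcal I_{\mathcal X}(x))\le\omega(|z-T(x)|)\qquad\forall x\in\mathcal X,\ \forall z\in\mathbb R^{n_z}.\tag{18}$$
3. *Item 2 holds with $D=T^{\rm inv}$.*

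*In items 2 and 3, $\omega$ can be taken linear if and only if $T^-$ is Lipschitz.*

*If $\mathcal X$ is invariant, these properties are also equivalent to the existence of a decoder $D(t,z)$ such that $d_{\mathcal H}(D(t,z(t)),\mathcal I_{\mathcal X}(x(t)))\to0$ uniformly over $x(0)\in\mathcal X$ and $|\tilde z(0)|\le1$.*

**Proof.** Suppose item 1 holds. Since $T^-\circ T=\mathcal I_{\mathcal X}$ and $T:\mathcal X\to T(\mathcal X)$ is a quotient map, $T^-$ is continuous on the compact set $T(\mathcal X)$. Let $\omega_0$ be its modulus of continuity. The set $T^{\rm inv}(z)$ is a nonempty union of fibers of $T$, so (9) gives
$$d_{\mathcal H}\big(T^{\rm inv}(z),T^-(T(x))\big)\le\omega_0\big((\kappa+1)|z-T(x)|\big).\tag{19}$$
This proves item 3, and hence item 2.

Conversely, apply (18) with $z=T(x_a)$, first at $x=x_a$ and then at $x=x_b$. We obtain
$$d_{\mathcal H}(\mathcal I_{\mathcal X}(x_a),\mathcal I_{\mathcal X}(x_b))\le\omega(|T(x_a)-T(x_b)|).$$
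This proves item 1. Together with (19), it also proves the statement on linear moduli.

By (4), item 2 implies uniform convergence. Suppose now that $\mathcal X$ is invariant and that convergence is uniform. Given $\epsilon>0$, fix a time $t$ at which all errors are at most $\epsilon$. Let $x_a,x_b\in\mathcal X$ be so close that $|e^{-At}(T(x_a)-T(x_b))|\le1$. The solutions reaching $x_a$ and $x_b$ at time $t$ both admit a filter trajectory with $|\tilde z(0)|\le1$ and $z(t)=T(x_a)$. Hence $d_{\mathcal H}(\mathcal I_{\mathcal X}(x_a),\mathcal I_{\mathcal X}(x_b))\le2\epsilon$. ∎

Under (C) and (R), $T^-$ is Lipschitz, so the decoder (8) also satisfies (7). Since (18) holds for every $z$, it yields input-to-state stability with respect to measurement noise whenever $\mathcal I_{\mathcal X}$ is continuous.

**Example 4.** Identify $\mathbb R^2$ with $\mathbb C$. The running example of [6] is
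$$\dot x=(1-|x|^2-\mathrm i)\,x,\qquad y=x^2,$$
for which $\mathcal I(x)=\{x,-x\}$. Theorem 1 requires removing a neighborhood of the origin. On any closed disc centered at the origin, however,
$$d_{\mathcal H}(\{\pm x_a\},\{\pm x_b\})=\min\{|x_a-x_b|,|x_a+x_b|\}\le|x_a^2-x_b^2|^{1/2}.$$
For the map $T$ of Proposition 1, (12) and (19) then give (18) with $\omega(r)=C\sqrt r$. Convergence is uniform and exponential on the whole disc.

### 6.2 Continuous selections under (C) and (R)

Convergence of continuous selections is proved in [6, Theorem 4] under one of two simple-connectedness hypotheses, Assumptions 5 and 6 of that paper. Neither is needed, and the convergence is exponential.

**Proposition 3.** *Assume (R), and (C) with cardinality $n_c$. Suppose that, after some time, $y$ is generated by solutions $x_1,\dots,x_{n_c}$ remaining in $\mathcal X$, no two of which converge to each other. Then every continuous selection $\hat x(t)\in T^{\rm inv}(z(t))$ converges exponentially to one of them. The same holds with the extension $D$ of Theorem 1 in place of $T^{\rm inv}$.*

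**Proof.** By (R) and compactness, distinct points of a fiber are at distance at least some $\eta>0$. The fiber $T^-(T(x_1(t)))$ has $n_c$ points. By Theorem 1, (4) and (19), the $n_c+1$ curves $x_1,\dots,x_{n_c},\hat x$ stay within $\epsilon(t)$ of this fiber, where $\epsilon$ is a decaying exponential.

The distance between two of these curves is therefore either at most $2\epsilon(t)$ or at least $\eta-2\epsilon(t)$. By continuity, each pair eventually remains in one of these alternatives. By the pigeonhole principle, some pair is in the first. By hypothesis, that pair must contain $\hat x$. ∎

### 6.3 The roles of analyticity and of fast poles

**Proposition 4.** *Consider $\dot x=x(1-x)$ on the invariant set $\mathcal X=[0,1]$. Let $h$ be continuous, with $h(0)=h(1)=0$ and $0<h(x)\le C(1-x)^q$ on $(0,1)$ for some $q>0$. Let $(A,B)$ be a filter of any dimension whose eigenvalues all have real part greater than $-q$. Let $D(t,z)\subset\mathbb R$ be nonempty sets such that $z\mapsto d(0,D(t,z))$ is Borel measurable for each $t$. Then there exist a solution $x$ in $\mathcal X$ and a solution $z$ of (2) such that*
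$$d_{\mathcal H}\big(D(t,z(t)),\mathcal I_{\mathcal X}(x(t))\big)\not\to0.$$

**Proof.** Clearly $\mathcal I_{\mathcal X}(1)=\{0,1\}$. Two distinct points of $(0,1)$ lie on the same orbit. If they were indistinguishable, their past output would be periodic. This is impossible, since it is positive and tends to zero in backward time. Hence $\mathcal I_{\mathcal X}(x)=\{x\}$ on $(0,1)$.

Suppose that convergence always holds. For integers $j$, define the Borel sets
$$\Gamma_j:=\{\zeta:\ d(0,D(j,e^{Aj}\zeta))<1/2\}.$$
For the solution $x\equiv1$ and $z(0)=\zeta$, we have $z(t)=e^{At}\zeta$. So each $\zeta$ belongs to $\Gamma_j$ for all large $j$.

For the solution $x(t)=1/(1+e^{-t})$ and $z(0)=\zeta$, we have
$$z(t)=e^{At}(\zeta+u(t)),\qquad u(t):=\int_0^te^{-As}By(s)\,ds.$$
Since $\mathcal I_{\mathcal X}(x(t))\to\{1\}$, each $\zeta$ satisfies $\zeta+u(j)\notin\Gamma_j$ for all large $j$. Moreover, $y(s)\le Ce^{-qs}$, so $|u|$ is bounded by some $R$.

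By dominated convergence, the Lebesgue measures of $(R+1)\mathbb B\setminus\Gamma_j$ and of $(u(j)+\mathbb B)\cap\Gamma_j$ both tend to zero. These two sets cover the unit ball $u(j)+\mathbb B$, which is a contradiction. ∎

For $h(x)=x(1-x)^q$ with $q$ a positive integer, the system is polynomial and Corollary 1(b) provides a convergent observer. By Proposition 4, any convergent linear filter with a measurable decoder has a pole of real part at most $-q$. A system-dependent speed threshold is therefore unavoidable.

Now take $h(x)=x\,e^{-1/(1-x)}$ for $x<1$ and $h(x)=0$ for $x\ge1$. This map is $C^\infty$ and satisfies the hypothesis for every $q$. No linear filter with a measurable decoder converges, although $\mathcal X$ is invariant and each $\mathcal I_{\mathcal X}(x)$ has at most two points. Analyticity thus cannot be replaced by smoothness in Theorem 2.

## 7 Conclusion

For analytic systems, set-valued KKL observers need neither a full-rank transformation nor indistinguishable sets of constant or finite cardinality. A generic fast filter of dimension $2n_x+1$, decoded by near-minimization, eventually encloses all indistinguishable states in $\mathcal X$. Its excess over the indistinguishable set decays exponentially, either directly under Assumption 1 or after restriction to $\mathcal X_t$. Continuity of the indistinguishable sets is exactly what a uniform bound requires.

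Our thresholds $k^\star$ and $\kappa^\star$ are not explicit, and effective bounds for polynomial systems would be useful. We also do not know whether item 3 of Theorem 2 holds for analytic systems without Assumption 1.

## Appendix: Some Useful Lemmas

Definable sets include semialgebraic sets, compact subanalytic sets, and graphs of analytic maps restricted to compact subanalytic sets. The class is closed under finite Boolean operations, products and projections, and hence under first-order formulas. The same closure properties hold for semialgebraic sets. We set $\dim\emptyset=-\infty$.

The following facts can be found in [11, 12] and, for (e), in [8, Section 2.8]. Item (d) follows from cell decomposition and (b).

**Lemma A.1.** *Let $S$ be a nonempty definable set and $g$ a definable map on $S$.*

- *(a) $\dim g(S)\le\dim S$. If all fibers of $g$ have dimension at most $d$, then $\dim S\le d+\dim g(S)$.*
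- *(b) $\dim(\operatorname{cl}S\setminus S)<\dim S$.*
- *(c) $S$ is a finite union of $C^1$ submanifolds, and $\dim S$ is its Hausdorff dimension.*
- *(d) The discontinuity points of $g$ form a definable set of dimension less than $\dim S$.*
- *(e) A semialgebraic set has the same dimension as its Zariski closure.*

The next result is [16, Proposition 5.2]; see also [12, Section 4].

**Lemma A.2 (Uniform asymptotics).** *Let $g:P\times(0,1]\to\mathbb R_{\ge0}$ be definable. There exists a finite set $E\subset\mathbb Q$ such that, for each $u\in P$, either $g(u,r)=0$ for all small $r$, or $g(u,r)/r^q$ has a finite positive limit as $r\to0$ for some $q\in E$.*
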